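# Sharp Stepsize Conditions for Stochastic First-Order Methods with Random Constraint Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic subgradient and proximal methods that alternate an objective step of size $\alpha_k$ with a relaxed projection of size $\beta_k$ onto a sampled constraint set. The coupled convergence theorem of Wang and Bertsekas gives almost sure convergence of the iterates when $\sum\alpha_k=\infty$, $\sum\alpha_k^2<\infty$, and $\sum\alpha_k^2/\beta_k<\infty$. We determine exactly how far the last condition can be weakened when $\beta_k$ and $\alpha_k/\beta_k$ are nonincreasing and the constraints are sampled i.i.d., cyclically, by a Markov chain, or greedily. For general convex problems, the necessary and sufficient replacement is $(\sum_{j\le k}\alpha_j)^2=\mathcal O(\sum_{j\le k}\beta_j)$. For problems with semialgebraic, or more generally definable, data and a bounded solution set, it is $\alpha_k/\beta_k\to0$. In the second case, no constraint qualification is needed if also $\sum\alpha_k\beta_k<\infty$. In the first case, we obtain almost sure rates without logarithmic factors.

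**Key words.** random projection, stochastic subgradient, proximal method, two time scales, penalty method, o-minimal structure

**AMS subject classifications.** 90C25, 90C15

## 1. Introduction.

We are concerned with the problem

$$\min f(x)\quad\text{subject to}\quad x\in X=\cap_{i=1}^mX_i, \tag{1}$$

where $f:\Re^n\to\Re$ is convex and the sets $X_i$ are closed and convex. At iteration $k$, an oracle supplies a convex sample $f_{v_k}$ of the objective and the projection $\Pi_{w_k}$ onto one set $X_{w_k}$. The method of Wang and Bertsekas [WB16] is

$$z_k=x_k-\alpha_kg_k,\qquad g_k\in\partial f_{v_k}(\bar x_k),\qquad x_{k+1}=z_k-\beta_k(z_k-\Pi_{w_k}z_k). \tag{2}$$

The choice $\bar x_k=x_k$ gives a subgradient step, and $\bar x_k=x_{k+1}$ gives a proximal step. We also allow $\bar x_k=z_k$.

Theorems 1 and 3 of [WB16] show that, for linearly regular constraints and several sampling schemes, $x_k$ converges almost surely to an optimal solution. Besides monotonicity and slow variation of the stepsizes, they require

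$$\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty, \tag{3}$$

and the coupling condition

$$\sum_k\alpha_k^2/\beta_k<\infty. \tag{4}$$

An infeasible iterate can have a value below the optimum, and its squared distance to a solution can then grow by about $\alpha_k^2/\beta_k$ in one step. Condition (4) makes these increases summable. We show that it is not necessary, and we identify what replaces it. Write

$$A_k=\sum_{j=0}^k\alpha_j,\qquad B_k=\sum_{j=0}^k\beta_j,$$

and suppose that $\beta_k$ and $\alpha_k/\beta_k$ are nonincreasing.

Our first result is that the iterates converge on all convex problems of this type if and only if (3) holds and

$$A_k^2=\mathcal O(B_k). \tag{5}$$

By the Cauchy–Schwarz inequality, (4) implies (5). The natural choice $\alpha_k=\beta_k/\sqrt{B_k}$ always satisfies (5), but never satisfies (4) when $B_k\to\infty$. For this choice we also obtain almost sure rates $\mathcal O(B_k^{-1/2})$ for the optimality error and $\mathcal O(B_k^{-1})$ for the squared feasibility error.

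Our second result concerns problems with a bounded solution set whose data are definable in an o-minimal structure. Linear, quadratic, and semidefinite programs have such data, as do finite sums of logistic losses. For this class, convergence holds if and only if (3) holds and $\alpha_k/\beta_k\to0$, however slowly. If $\sum\alpha_k\beta_k<\infty$, linear regularity can be dropped as well.

For $\alpha_k=(k+1)^{-a}$ and $\beta_k=(k+1)^{-b}$, with $1/2<a\le1$ and $0\le b\le a$, the outcome is as follows.

| Range | General convex data | Definable data, bounded solution set |
|---|---|---|
| $b<2a-1$ | converges [WB16] | converges [WB16] |
| $b=2a-1<a$ | converges (new) | converges (new) |
| $2a-1<b<a$ | can fail (new) | converges (new) |
| $b=a$ | can fail | can fail |

The new ranges cover i.i.d., cyclic, Markov, and most distant constraint sampling, each combined with unbiased or cyclic sampling of the objective. They do not cover a nonmonotone ratio $\alpha_k/\beta_k$ or arbitrarily drifting sampling probabilities. For those cases Theorem 3 retains condition (4), so that it contains the whole convergence statement of [WB16, Theorem 3].

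**Related works.** Random constraint projection for optimization goes back to Nedić [Ned11]. Conditions of type (4) are used in [WB15], [WB16], and by Iusem, Jofré, and Thompson [IJT19]. Much of the later work takes full or fixed-relaxation feasibility steps. It includes convergence of averages [Bia16], nonasymptotic bounds [PN18], and adaptive stepsizes [CN26]. With fixed $\beta_k$, condition (4) follows from (3), so our question does not arise there.

Iteration (2) is a sampled quadratic penalty method with penalty parameter $\beta_k/\alpha_k$. In the deterministic theory of such methods, (4) is the Attouch–Czarnecki condition for a squared distance [AC10], [ACP11]. Without a summability condition, Cabot [Cab05] and Solodov [Sol07] obtain convergence of the distance to a bounded solution set, and Step 1 of our main proof adapts their argument. We know of no earlier proof of convergence to a point under (5), or of the necessity of (5), even without noise.

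Several other ingredients have precedents. Comparison with a moving point of finite path length is used by Baillon and Cominetti [BC01]; we localize it near the limit points of the iterates. Rescaling a quadratic penalty as its parameter grows is familiar from homotopy smoothing [TFC18], [FANC19]. Subtracting the Lyapunov functions of two solutions is a variant of Opial's argument, recently used for Nesterov's method by Jang and Ryu [JR25]. We treat Markov noise by the Poisson equation, as in [BMP90].

**Outline.** Section 2 states the assumptions and basic estimates. Section 3 proves convergence and rates under two averaging conditions. Sections 4 and 5 verify these conditions for the sampling schemes, and section 6 combines the results. Section 7 proves necessity, and section 8 concludes.

**Notation.** We write $x'y$ for the inner product, $X^*$ for the solution set, and $f^*$ for the optimal value. We set

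$$F=f-f^*,\qquad \psi_i=\tfrac12\operatorname{dist}^2(\cdot,X_i),\qquad D=\max_i\operatorname{dist}(\cdot,X_i),\qquad \sigma_k=\beta_k/\alpha_k.$$

The history before iteration $k$, which includes $x_k$, is $\mathcal F_k$. The letters $C$ and $c$ denote positive deterministic constants that do not depend on $k$ and may change from line to line. "Definable" means definable, with real parameters, in one fixed o-minimal expansion of the real field [vdD98].

## 2. Assumptions and preliminaries.

We use a penalty of one of the two forms

$$\Psi=\sum_{i=1}^mp_i\psi_i\quad\Big(p_i>0,\ \sum_ip_i=1\Big),\qquad\text{or}\qquad\Psi=\tfrac12D^2. \tag{6}$$

In both cases $\sqrt\Psi$ is convex and $cD^2\le\Psi\le D^2$. Put $\Phi_k=F+\sigma_k\Psi$.

To motivate (5), consider the smooth flow $\dot x=-\nabla f(x)-\tau\nabla\Psi(x)$ in time $\tau$. It models the critical case $\sigma_k=A_k$. For $x^*\in X^*$, convexity of $\sqrt\Psi$ gives $\nabla\Psi(x)'(x-x^*)\ge2\Psi(x)$. Hence

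$$\frac{d}{d\tau}\Big(\tfrac12\|x-x^*\|^2+\tau F(x)+\tau^2\Psi(x)\Big)\le-\tau\|\dot x\|^2 .$$

Any increase of the distance to $x^*$ is thus paid for by a term that does not depend on $x^*$. This computation is unavailable for (2), which is nonsmooth and noisy and has no descent property. In section 3 we obtain a substitute by evaluating the extra term along a suitable average of the past.

We use the fact that a square integrable martingale converges almost surely on the event that its conditional variances are summable. We also use the following result.

**LEMMA 1** (Robbins and Siegmund [RS71]). *Let $U_k,V_k,a_k,a_k'$ be nonnegative adapted sequences with $\mathbf E[U_{k+1}\mid\mathcal F_k]\le(1+a_k)U_k-V_k+a_k'$ and $\sum(a_k+a_k')<\infty$ a.s. Then $U_k$ converges and $\sum V_k<\infty$ a.s.*

**ASSUMPTION 1.** *The set $X^*$ is nonempty. There are $L>0$ and $\mathcal F_{k+1}$-measurable variables $\xi_k\ge0$ with $\mathbf E[\xi_k^2\mid\mathcal F_k]\le L^2$ such that, at every $x$, the subgradients of $f$ have norm at most $L(1+\|x\|)$ and those of $f_{v_k}$ have norm at most $L(1+\|x\|)+\xi_k$.*

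This follows from [WB16, Assumption 1], with $\xi_k$ the norm of the sample subgradient at the origin.

**ASSUMPTION 2.** *The sequences $\alpha_k>0$ and $\beta_k\in(0,2)$ are deterministic and nonincreasing, and (3) holds.*

**ASSUMPTION 3.** *There are an integer $N\ge1$ and $p>0$ such that, for $t=0,N,2N,\dots$,*

(a) *$\sum_{k=t}^{t+N-1}\mathbf E[f_{v_k}(x)\mid\mathcal F_t]=Nf(x)$ for all $x$;*

(b) *with probability at least $p$ given $\mathcal F_t$, one of the sets $X_{w_t},\dots,X_{w_{t+N-1}}$ is at distance $D(x_t)$ from $x_t$.*

By continuity and Assumption 1, part (a) extends to $\mathcal F_t$-measurable $x$.

**ASSUMPTION 4.** *There is $\Lambda>0$ such that $F(x)\ge-\Lambda D(x)$ for all $x\in\Re^n$.*

This is weaker than the linear regularity condition $\operatorname{dist}(x,X)\le CD(x)$ of [WB16]. Indeed, at $x^*\in X^*$ there is $s\in\partial f(x^*)$ with $-s$ normal to $X$, and then $F(x)\ge s'(x-x^*)\ge-\|s\|\operatorname{dist}(x,X)$.

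Throughout, let

$$\Gamma_k=1+\|x_k\|+\xi_k,\qquad r_k=\|z_k-\Pi_{w_k}z_k\|,\qquad R_k=1+\max_{j\le k}\|x_j\|.$$

The next two lemmas apply once $\alpha_kL\le1/2$. The finitely many earlier iterations affect none of our conclusions.

**LEMMA 2.** *Under Assumptions 1 and 2, the following hold.*

(a) *$\|g_k\|\le C\Gamma_k$, $\ r_k\le D(x_k)+C\alpha_k\Gamma_k$, and $\|x_{k+1}-x_k\|\le C\alpha_k\Gamma_k+\beta_kr_k$.*

(b) *For all $u\in X$,*

$$\|x_{k+1}-u\|^2\le\|x_k-u\|^2-2\alpha_k\big(f_{v_k}(x_k)-f_{v_k}(u)\big)-c\beta_kr_k^2+C\alpha_k^2\Gamma_k^2 .$$

(c) *For all $u\in\Re^n$,*

$$\begin{aligned}\|x_{k+1}-u\|^2\le{}&\|x_k-u\|^2-2\alpha_k\big(f_{v_k}(x_k)-f_{v_k}(u)\big)-2\beta_k\big(\psi_{w_k}(x_k)-\psi_{w_k}(u)\big)\\&+C\big(\alpha_k^2\Gamma_k^2+\beta_k^2D(x_k)^2\big).\end{aligned}$$

*Proof.* For $u\in X$ we have $(z_k-\Pi_{w_k}z_k)'(z_k-u)\ge r_k^2$, so

$$\|x_{k+1}-u\|^2\le\|z_k-u\|^2-\beta_k(2-\beta_k)r_k^2. \tag{7}$$

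Fix $x^*\in X^*$. By (7), each choice of $\bar x_k$ satisfies $\|\bar x_k-x^*\|\le\|x_k-x^*\|+\alpha_k\|g_k\|$. Assumption 1 then gives $\|g_k\|\le C\Gamma_k+\alpha_kL\|g_k\|$, and (a) follows.

The subgradient inequalities at $\bar x_k$ and at $x_k$ give, for every $u$,

$$g_k'(x_k-u)\ge f_{v_k}(x_k)-f_{v_k}(u)-C\Gamma_k\|\bar x_k-x_k\|.$$

Therefore

$$\|z_k-u\|^2\le\|x_k-u\|^2-2\alpha_k\big(f_{v_k}(x_k)-f_{v_k}(u)\big)+C\alpha_k\Gamma_k(\alpha_k\Gamma_k+\beta_kr_k). \tag{8}$$

Part (b) follows from (7), (8), the bound $\beta_k\le\beta_0<2$, and Young's inequality.

For (c), note that $\psi_i$ is convex with gradient $z-\Pi_iz$. Hence

$$\|x_{k+1}-u\|^2\le\|z_k-u\|^2-2\beta_k\big(\psi_{w_k}(z_k)-\psi_{w_k}(u)\big)+\beta_k^2r_k^2$$

and $\psi_{w_k}(z_k)\ge\psi_{w_k}(x_k)-\alpha_k\|g_k\|D(x_k)$. Combine these with (8) and (a). □

**LEMMA 3.** *Let Assumptions 1–3 hold, let $x^*\in X^*$, and put $\delta_t=\alpha_t^2+\alpha_t-\alpha_{t+N}$. For multiples $t$ of $N$,*

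$$\mathbf E\big[\|x_{t+N}-x^*\|^2\mid\mathcal F_t\big]\le\|x_t-x^*\|^2-2N\alpha_{t+N}F(x_t)-c\beta_{t+N}D(x_t)^2+C\delta_t(1+\|x_t\|)^2 .$$

*Proof.* All sums run over $t\le k<t+N$. Put $\Gamma=1+\|x_t\|+\sum\xi_k$ and $Q^2=\sum\beta_kr_k^2$. Since $\|x_{k+1}-x^*\|\le\|x_k-x^*\|+C\alpha_k\Gamma_k$, induction gives $\Gamma_k\le C\Gamma$ in this block. By Lemma 2(a), all $x_k$ and $z_k$ in the block lie within $C(\alpha_t\Gamma+Q)$ of $x_t$.

Sum Lemma 2(b) with $u=x^*$. In the objective terms, replacing $x_k$ by $x_t$ costs at most $C\alpha_t\Gamma(\alpha_t\Gamma+Q)$. Replacing $\alpha_k$ by $\alpha_{t+N}$ then costs at most $C(\alpha_t-\alpha_{t+N})\Gamma^2$. By Young's inequality,

$$\|x_{t+N}-x^*\|^2\le\|x_t-x^*\|^2-2\alpha_{t+N}\sum\big(f_{v_k}(x_t)-f_{v_k}(x^*)\big)-cQ^2+C\delta_t\Gamma^2 .$$

On the event in Assumption 3(b), some $k$ in the block has $D(x_t)\le r_k+\|z_k-x_t\|$. On that event, therefore, $\beta_{t+N}D(x_t)^2\le C(Q^2+\alpha_t^2\Gamma^2)$. Now take conditional expectations and use $\mathbf E[\Gamma^2\mid\mathcal F_t]\le C(1+\|x_t\|)^2$. □

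The next lemma shows that the normalized steps are square summable whether or not (4) holds.

**LEMMA 4.** *Let Assumptions 1–3 hold. If Assumption 4 holds, or if $\sum\alpha_k\beta_k<\infty$, then*

$$\sum_k\frac{\alpha_k^2\Gamma_k^2+\beta_k^2D(x_k)^2+\|x_{k+1}-x_k\|^2}{R_k^2}<\infty\qquad a.s.$$

*Proof.* Since $\Gamma_k/R_k\le1+\xi_k$, the first series has finite mean.

Multiply the inequality of Lemma 3 by $\omega_t=\beta_{t+N}/R_t^2$, which is adapted and nonincreasing. Under Assumption 4, Young's inequality gives

$$-2N\alpha_{t+N}\omega_tF(x_t)\le\tfrac c2\,\beta_{t+N}^2D(x_t)^2/R_t^2+C\alpha_{t+N}^2 .$$

In the other case the left side is at most $C\alpha_{t+N}\beta_{t+N}$, because $|F(x_t)|\le CR_t^2$. In both cases Lemma 1 applies to $\omega_t\|x_t-x^*\|^2$ along multiples of $N$. It yields $\sum_t\beta_{t+N}^2D(x_t)^2/R_t^2<\infty$.

By Lemma 2(a), $D(x_{k+1})\le3D(x_k)+C\alpha_k\Gamma_k$. Thus, for $t+N\le k<t+2N$,

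$$\frac{\beta_kD(x_k)}{R_k}\le C\,\frac{\beta_{t+N}D(x_t)}{R_t}+C\sum_{j=t}^{k-1}\frac{\alpha_j\Gamma_j}{R_j}.$$

This bounds the second series. Lemma 2(a) then bounds the third. □

## 3. The sharp coupled convergence theorem.

We compare $x_k$ with points $u_k$ that move and may be infeasible. Since the iterates are not known in advance to be bounded, we measure errors relative to $R_k^2$.

Call a random sequence $\{e_k\}$ *negligible* if, almost surely, its partial sums $S_K=\sum_{k<K}e_k$ converge when $\sup R_k<\infty$ and are $o(R_K^2)$ when $R_K\to\infty$. Negligible sequences form a vector space. By Abel's test and Kronecker's lemma, $\{e_k\}$ is negligible whenever $\sum e_k/\tilde R_k^2$ converges a.s. for some nondecreasing sequence with $1\le\tilde R_k\le R_{k+1}$.

Call an adapted sequence of points $\{u_k\}$ *admissible* if

$$\|u_k\|\le CR_k,\qquad\sum_k\beta_k^2D(u_k)^2/R_k^2<\infty\quad\text{a.s.},$$

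and at least one of the following holds:

- **(M1)** $\sum_k\|u_{k+1}-u_k\|^2/R_k^2<\infty$ a.s.
- **(M2)** $\|u_{k+1}-u_k\|\le s_kR_{k+1}$ for deterministic $s_k$ with $\sum\beta_ks_k<\infty$.

Under the hypotheses of Lemma 4, $\{x_k\}$ is itself admissible. Finally, call deterministic weights $b_k\in[1,2]$ *admissible* if $\sum\beta_k|b_{k+1}-b_k|<\infty$.

**THEOREM 1** (sharp coupled convergence). *Let Assumptions 1–3 hold, and let $\alpha_k/\beta_k$ be nonincreasing. Suppose there is a penalty (6) such that, for all admissible $\{u_k\}$ and $\{b_k\}$,*

(i) *the sequence $b_k\alpha_k\big[(f-f_{v_k})(x_k)-(f-f_{v_k})(u_k)\big]$ is negligible;*

(ii) *the sequence $b_k\beta_k\big[(\Psi-\psi_{w_k})(x_k)-(\Psi-\psi_{w_k})(u_k)\big]$ is bounded above by a negligible sequence.*

*Then $x_k$ converges almost surely to a random point of $X^*$ in each of the following cases.*

(a) *Assumption 4 holds and $A_k^2=\mathcal O(B_k)$.*

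(b) *The function $f$ and the sets $X_i$ are definable, $X^*$ is bounded, and $\alpha_k/\beta_k\to0$. In addition, either Assumption 4 holds or $\sum\alpha_k\beta_k<\infty$.*

We call (i) the *objective averaging condition* and (ii) the *constraint averaging condition*. They play the part of the two improvement conditions of [WB16].

*Proof.* Since $\sigma_k$ is nondecreasing, $B_k=\sum_{j\le k}\sigma_j\alpha_j\le\sigma_kA_k$. So $A_k=\mathcal O(\sigma_k)$ in case (a), and $\sigma_k\to\infty$ in both cases.

Lemma 2(c), Lemma 4, and conditions (i) and (ii) show that, for all admissible $\{u_k\}$ and $\{b_k\}$,

$$b_k\big(\|x_{k+1}-u_k\|^2-\|x_k-u_k\|^2\big)+2b_k\alpha_k\big(\Phi_k(x_k)-\Phi_k(u_k)\big)\le e_k \tag{9}$$

with $\{e_k\}$ negligible. We use (9) for only countably many choices, so all of them hold on one event of probability 1. In each use, $S_K$ denotes the corresponding partial sum.

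*Step 1 (the limit points of a bounded path are optimal).* Take $b_k=1$, and let $u_k$ be the projection of $x_k$ onto $X^*$. This sequence is admissible by (M1). With $\Delta_k=\operatorname{dist}^2(x_k,X^*)$, inequality (9) gives

$$\Delta_{k+1}\le\Delta_k-2\alpha_k\Phi_k(x_k)+e_k. \tag{10}$$

On any compact set disjoint from $X^*$, the functions $\Phi_k$ are eventually bounded below by a positive constant. Otherwise, since $\sigma_k\to\infty$, the set would contain a point with $\Psi=0$ and $F\le0$.

Consider a bounded path and fix $\delta>0$. For large $k$, the value $\Phi_k(x_k)$ exceeds a positive constant whenever $\Delta_k\ge\delta$. Since $\sum\alpha_k=\infty$ and $S_K$ converges, $\Delta_k<\delta$ infinitely often. For large $K$, let $j\le K$ be the last such index. Either $j=K$, or

$$\Delta_K\le\Delta_{j+1}+S_K-S_{j+1}. \tag{11}$$

As $K\to\infty$ we have $j\to\infty$, and $\|x_{j+1}-x_j\|\to0$ by Lemma 4. Hence $\limsup\Delta_K\le\delta$. As $\delta$ is arbitrary, $\Delta_k\to0$ on bounded paths.

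If $X^*$ is bounded, then almost every path is bounded. Indeed, from some index $k_1$ on, $\Phi_k\ge0$ on the compact set $\{\operatorname{dist}(\cdot,X^*)=1\}$. Since $\Phi_k$ is convex and vanishes on $X^*$, it is then nonnegative on $\{\operatorname{dist}(\cdot,X^*)\ge1\}$. Let $j$ be the last index in $[k_1,K]$ with $\Delta_j<1$, or $j=k_1$ if there is none. Again either $j=K$ or (11) holds. If $R_K\to\infty$, Lemma 4 and negligibility give $\Delta_K=o(R_K^2)$. This is impossible along the indices with $R_K=1+\|x_K\|$.

*Step 2 (a comparison sequence for case (a)).* Choose $\kappa>0$ such that $W_k:=\kappa A_k\le\sigma_k/2$ for all $k$, and put $W_{-1}=0$. Define

$$\lambda_k=\frac{W_k}{\sigma_k},\qquad b_k=\frac1{1-\lambda_k},\qquad q_k=\frac{\kappa\alpha_k}{\sigma_k-W_k}=\frac{\kappa b_k\alpha_k}{\sigma_k}.$$

Then $\lambda_k\le1/2$, $b_k\in[1,2]$, $q_k\le1$, and $\beta_kq_k=\kappa b_k\alpha_k^2$.

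Define the *filter* $\{\hat a_k\}$ of a sequence $\{a_k\}$ by

$$\hat a_{-1}=0,\qquad\hat a_k-\hat a_{k-1}=q_k(a_k-\hat a_k). \tag{12}$$

Thus $\hat a_k=\sum_{j\le k}\pi_{kj}a_j$, with deterministic $\pi_{kj}\ge0$ and $\sum_j\pi_{kj}\le1$. The filter of $\sigma_k$ is $W_k$, because $W_k-W_{k-1}=q_k(\sigma_k-W_k)$. Hence

$$y_k=\frac1{W_k}\sum_{j\le k}\pi_{kj}\sigma_jx_j \tag{13}$$

is a convex combination of $x_0,\dots,x_k$. Let $E_k$ be the filter of $\sigma_k\Phi_k(x_k)$, and let $P_k$ be the filter of $\sigma_k^2\Psi(x_k)$. Convexity of $F$ and of $\sqrt\Psi$, with the Cauchy–Schwarz inequality, gives

$$W_k^2\Psi(y_k)\le P_k,\qquad W_kF(y_k)+W_k^2\Psi(y_k)\le E_k. \tag{14}$$

Fix $x^*\in X^*$ and set $u_k=(1-\lambda_k)x^*+\lambda_ky_k$. Both $F$ and $\sqrt\Psi$ vanish at $x^*$. So $\sigma_kF(u_k)\le W_kF(y_k)$ and $\sigma_k^2\Psi(u_k)\le W_k^2\Psi(y_k)$, and (14) yields

$$\sigma_k^2\Psi(u_k)\le P_k,\qquad\sigma_k\Phi_k(u_k)\le E_k. \tag{15}$$

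We now check admissibility. Clearly $\|u_k\|\le CR_k$. Since $\beta_k/R_k^2$ is nonincreasing and $P_k\ge0$, summation by parts gives $\sum_{k\le K}\beta_k(P_k-P_{k-1})/R_k^2\ge0$. Substituting (12), and using (15) and $\beta_kq_k=\kappa b_k\alpha_k^2$, we get

$$\sum_k\frac{\beta_k^2\Psi(u_k)}{R_k^2}\le\sum_k\frac{b_k\alpha_k^2P_k}{R_k^2}\le\sum_k\frac{b_k\beta_k^2\Psi(x_k)}{R_k^2}<\infty .$$

Next put $\ell_k=W_k(1/\sigma_k-1/\sigma_{k+1})\in[0,1/2]$. The sequence $\sigma_k(u_k-x^*)$ is the filter of $\sigma_k(x_k-x^*)$. Therefore

$$u_{k+1}-u_k=q_{k+1}(x_{k+1}-u_{k+1})-\ell_k(y_k-x^*),\qquad\lambda_{k+1}-\lambda_k=\frac{\kappa\alpha_{k+1}}{\sigma_{k+1}}-\ell_k .$$

The second identity gives

$$\beta_{k+1}\ell_k\le\kappa\alpha_{k+1}^2+\beta_k\lambda_k-\beta_{k+1}\lambda_{k+1}.$$

Hence $\sum\beta_{k+1}(q_{k+1}+\ell_k)<\infty$. We may replace $\beta_{k+1}$ by $\beta_k$ here, since $q_{k+1}+\ell_k$ is bounded and $\beta_k$ is nonincreasing. Thus (M2) holds with $s_k=C(q_{k+1}+\ell_k)$. Also $|b_{k+1}-b_k|\le4(q_{k+1}+\ell_k)$, so the weights are admissible.

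*Step 3 (convergence in case (a)).* Put $\mu_k=b_k\lambda_k=W_k/(\sigma_k-W_k)$ and $\mu_{-1}=0$. The expression $\|x_{k+1}-u\|^2-\|x_k-u\|^2$ is affine in $u$. So the first term of (9) equals

$$\|x_{k+1}-x^*\|^2-\|x_k-x^*\|^2+\mu_k\big(\|x_{k+1}-y_k\|^2-\|x_k-y_k\|^2\big).$$

By (15) and (12), the second term of (9) is at least

$$\frac{2q_k}\kappa\big(\sigma_k\Phi_k(x_k)-E_k\big)=\frac2\kappa(E_k-E_{k-1}).$$

We have $y_0=x_0$. For $k\ge1$, the recursions (12) for $W_k$ and $W_ky_k$ give

$$x_k-y_k=\theta_k(x_k-y_{k-1}),\qquad\theta_k=\frac{W_{k-1}}{(1+q_k)W_k}\le1.$$

Because $\sigma_k\ge\sigma_{k-1}$, we have $\mu_k\theta_k=W_{k-1}/(\sigma_k-W_{k-1})\le\mu_{k-1}$. Hence $\mu_k\|x_k-y_k\|^2\le\mu_{k-1}\|x_k-y_{k-1}\|^2$. Together these estimates give

$$J_{k+1}(x^*)\le J_k(x^*)+e_k,\qquad J_k(x^*):=\|x_k-x^*\|^2+\mu_{k-1}\|x_k-y_{k-1}\|^2+\frac2\kappa E_{k-1}. \tag{16}$$

Assumption 4 gives $F\ge-\Lambda'\sqrt\Psi$ for some $\Lambda'$. Consequently

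$$\sigma_k\Phi_k\ge\sigma_k^2\Psi-\Lambda'\sigma_k\sqrt\Psi\ge-\Lambda'^2/4,$$

and so $E_k\ge-\Lambda'^2/4$. Summing (16) yields $\|x_K-x^*\|^2\le J_0(x^*)+C+S_K$. As in Step 1, this rules out $R_K\to\infty$. Thus the path is bounded and $S_K$ converges. The sequence $J_k(x^*)-S_k$ is nonincreasing and bounded below, so $J_k(x^*)$ converges.

Apply this to every point of a countable dense subset of $X^*$. The last two terms of $J_k(x^*)$ do not depend on $x^*$. Subtraction therefore shows that $(x^*-x^{**})'x_k$ converges for any two points $x^*,x^{**}$ of the subset. Since the path is bounded, the same holds for any two points of $X^*$. By Step 1, we may take $x^*$ and $x^{**}$ to be limit points of the path. Then $(x^*-x^{**})'x^*=(x^*-x^{**})'x^{**}$, so $x^*=x^{**}$. This proves (a).

*Step 4 (convergence in case (b)).* Let $\mathcal K$ be the countable family of sets that meet $X^*$ and are finite unions of closed balls with rational centers and radii. Fix $K\in\mathcal K$. The function $(\sigma,x)\mapsto F(x)+\sigma\Psi(x)$ is definable.

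We use two facts from [vdD98, Chapters 6 and 3]. A definable family of nonempty sets has a definable selection, and a definable real function of one variable is eventually monotone. Hence there is a curve

$$u(\sigma)\in\operatorname{argmin}_{x\in K}\{F(x)+\sigma\Psi(x)\}$$

whose coordinates are bounded and eventually monotone. Put $u_k=u(\sigma_k)$. Since $\sigma_k$ increases to infinity, $\sum\|u_{k+1}-u_k\|<\infty$, and $u_k$ converges to a point $u^K\in K$.

Because $K$ meets $X^*$, we have $\sigma_k\Psi(u_k)\le-F(u_k)$. As $F$ is bounded on $K$, this gives $\beta_k^2\Psi(u_k)\le C\alpha_k\beta_k$. Under Assumption 4 it also gives $\beta_k^2\Psi(u_k)\le C\alpha_k^2$. So $\{u_k\}$ is admissible under either alternative in (b), and (9) holds for it with $b_k=1$.

Now fix a path. By Step 1 it is bounded, and its set $\Omega$ of limit points is a nonempty compact subset of $X^*$. Given $\delta>0$, choose $K\in\mathcal K$ that contains $\Omega$ in its interior and lies in the $\delta$-neighborhood of $\Omega$. For large $k$ we have $x_k\in K$, and hence $\Phi_k(x_k)\ge\Phi_k(u_k)$. Then (9) gives

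$$\|x_{k+1}-u_{k+1}\|^2\le\|x_k-u_k\|^2+e_k+\mathcal O(\|u_{k+1}-u_k\|).$$

Both error series converge, so $\|x_k-u^K\|$ converges. Thus $\Omega$ lies on a sphere centered at $u^K$. The center is within $\delta$ of $\Omega$, so the radius is at most $\delta$. Hence $\operatorname{diam}\Omega\le2\delta$ for every $\delta>0$, which proves (b). □

The Lyapunov function (16) also gives rates. The average $y_k$ in (13) can be updated recursively, with weights that depend only on the stepsizes.

**THEOREM 2** (almost sure rates). *In case (a) of Theorem 1, almost surely,*

$$|f(y_k)-f^*|=\mathcal O(1/A_k),\qquad D(y_k)^2=\mathcal O(1/A_k^2).$$

*In particular, let $\beta_k\in(0,2)$ be nonincreasing, with $B_k\to\infty$ and $\sum\beta_k^2/B_k<\infty$. Then $\alpha_k=\beta_k/\sqrt{B_k}$ meets the stepsize requirements of that case, and the two rates are $\mathcal O(B_k^{-1/2})$ and $\mathcal O(B_k^{-1})$.*

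*Proof.* Since $J_k(x^*)$ converges, $E_k$ is bounded above. Put $T_k=W_k\sqrt{\Psi(y_k)}$. By (14) and Assumption 4,

$$-\Lambda'T_k\le W_kF(y_k)\le E_k-T_k^2 .$$

So $T_k$ and $W_kF(y_k)$ are bounded. For the stated stepsizes, the ratio $\alpha_k/\beta_k$ decreases, $\sum\alpha_k^2<\infty$, and $\sqrt{B_k}\le A_k\le2\sqrt{B_k}$. □

Under linear regularity, the same rates hold for $f(\Pi_Xy_k)-f^*$ and $\operatorname{dist}^2(y_k,X)$. For comparison, [WB16, Theorem 2] treats $\beta_k=\Theta(1)$ and gives the rates $k^{-1/2}$ and $(\log k)/k$ in expectation. It assumes bounded iterates and does not give their convergence. The two results are complementary, since $\sum\beta_k^2/B_k<\infty$ excludes constant $\beta_k$.

## 4. Sampling schemes for constraints.

The constraint averaging condition holds whenever the sampled sets act, in the long run, like a fixed penalty.

**ASSUMPTION 5.** *One of the following holds.*

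(a) *The set $X_{w_k}$ is a most distant set from $x_k$. In this case $\Psi=D^2/2$.*

(b) *There are $p_i>0$ with sum 1 such that, for each $i$,*

$$\mathbf 1\{w_k=i\}-p_i=M_k+\chi_k-\chi_{k+1}, \tag{17}$$

*where $M_k$ and $\chi_k$ are uniformly bounded, $M_k$ is $\mathcal F_{k+1}$-measurable, and $\mathbf E[M_k\mid\mathcal F_k]=0$. In this case $\Psi=\sum p_i\psi_i$.*

Part (b) covers three schemes.

- *Independent sampling.* If $\mathbf P(w_k=i\mid\mathcal F_k)=p_i$, take $\chi_k=0$.
- *Cyclic sampling.* If every cycle of $m$ indices is a permutation, fixed or reshuffled, take $p_i=1/m$, $M_k=0$, and $\chi_k=\sum_{j<k}(1/m-\mathbf 1\{w_j=i\})$.
- *Markov sampling.* Let $\mathbf P(w_{k+1}=j\mid\mathcal F_{k+1})=\mathsf P_{w_kj}$, where $\mathsf P$ is irreducible with invariant distribution $(p_i)$. Solve the Poisson equation $H-\mathsf PH=\mathbf 1_{\{i\}}-p_i$. Take $\chi_k=\mathbf E[H(w_k)\mid\mathcal F_k]$ and $M_k=H(w_k)-\chi_k$.

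**PROPOSITION 1.** *Assumption 5 implies Assumption 3(b) for all sufficiently large $N$. Together with the hypotheses of Lemma 4, it implies condition (ii) of Theorem 1.*

*Proof.* In case (a), Assumption 3(b) is immediate. Also $\psi_{w_k}\le\Psi$ with equality at $x_k$, so the sequence in (ii) is nonpositive.

In case (b), the conditional mean number of visits to $i$ in a block is at least $Np_i-C$. This is at least 1 for large $N$. Each index is then visited with conditional probability at least $1/N$, which gives Assumption 3(b).

Since $\{x_k\}$ is admissible, it remains to show that $c_k(\mathbf 1\{w_k=i\}-p_i)$ is negligible when $c_k=b_k\beta_k\psi_i(u_k)$ and $\{u_k\}$ is admissible. By (17), this sequence equals

$$c_kM_k+(c_k\chi_k-c_{k+1}\chi_{k+1})+(c_{k+1}-c_k)\chi_{k+1}.$$

The quantity $c_k/R_k^2\le C\beta_kD(u_k)/R_k$ is bounded, adapted, and almost surely square summable. So the martingale $\sum c_kM_k/R_k^2$ converges, and the first term is negligible. The second term telescopes, and it is negligible because $c_k/R_k^2\to0$.

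For the third term, put $d_k=\|u_{k+1}-u_k\|$. Then

$$|c_{k+1}-c_k|\le C|b_{k+1}\beta_{k+1}-b_k\beta_k|R_{k+1}^2+C\beta_k\big(D(u_k)+d_k\big)d_k .$$

Divide by $R_{k+1}^2$. The first part is summable because $b_k\beta_k$ has bounded variation. Under (M1), the second part is summable by the Cauchy–Schwarz inequality. Under (M2), it is at most $C\beta_ks_k$. □

## 5. Sampling schemes for subgradients/component functions.

Assumption 3(a) covers both objective sampling schemes of [WB16]. Conditionally unbiased samples satisfy it for every $N$. Samples that are unbiased over a cycle, such as a fixed or reshuffled pass through a finite sum, satisfy it when $N$ is a multiple of the cycle length.

**PROPOSITION 2.** *If the hypotheses of Lemma 4 hold and $\alpha_k/\beta_k$ is nonincreasing, then condition (i) of Theorem 1 holds.*

*Proof.* Put $\zeta_k(x)=(f-f_{v_k})(x)-(f-f_{v_k})(0)$ and $c_k=b_k\alpha_k$. It suffices to show that $c_k\zeta_k(u_k)$ is negligible for every admissible $\{u_k\}$. Since $\alpha_k\le C\beta_k$, the sequence $c_k$ has bounded variation.

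Let $t=t(k)=N\lfloor k/N\rfloor$. Assumption 1 gives $|\zeta_k(u_t)|\le C(1+\xi_k)R_t^2$ and

$$\frac{|c_k\zeta_k(u_k)-c_t\zeta_k(u_t)|}{R_k^2}\le C(1+\xi_k)\Big(|c_k-c_t|+\alpha_k\sum_{j=t}^{k-1}\frac{\|u_{j+1}-u_j\|}{R_{j+1}}\Big).$$

The right side is almost surely summable. The series involving $|c_k-c_t|$ has finite mean. Under (M2), so does the remaining series. Under (M1), use the Cauchy–Schwarz inequality and $\sum\alpha_k^2(1+\xi_k)^2<\infty$.

It remains to treat the terms $c_t\zeta_k(u_t)/R_t^2$. Their second moments are summable, so they tend to zero almost surely. By Assumption 3(a), their sums over complete blocks are martingale differences. Hence $\sum_kc_{t(k)}\zeta_k(u_{t(k)})/R_{t(k)}^2$ converges almost surely. □

## 6. Convergence of random constraint projection-proximal algorithms.

We now combine the preceding results. No independence between $v_k$ and $w_k$ is required.

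**THEOREM 3** (almost sure convergence). *Let Assumptions 1 and 2 hold, and let the objective samples be conditionally unbiased or unbiased over a cycle. Let the constraints be sampled independently, cyclically, by an irreducible Markov chain, or by the most distant rule, as in section 4. Then the iterates (2) converge almost surely to a random point of $X^*$ in each of the following cases.*

(a) *Assumption 4 holds, $\alpha_k/\beta_k$ is nonincreasing, and $A_k^2=\mathcal O(B_k)$. In this case the rates of Theorem 2 hold as well.*

(b) *The function $f$ and the sets $X_i$ are definable, $X^*$ is bounded, and $\alpha_k/\beta_k$ is nonincreasing with limit 0. In addition, either Assumption 4 holds or $\sum\alpha_k\beta_k<\infty$.*

(c) *Assumption 4 holds and $\sum\alpha_k^2/\beta_k<\infty$. In this case the constraints may also be sampled by any rule with $\mathbf P(w_k=i\mid\mathcal F_k)\ge p>0$ for all $i$ and $k$.*

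Case (c) is the theorem of Wang and Bertsekas, with Assumption 4 in place of linear regularity. We include its short proof for completeness.

*Proof.* In every case, Assumption 3 holds with $N$ a large multiple of the objective cycle length. Cases (a) and (b) follow from Theorems 1 and 2 and Propositions 1 and 2.

For (c), let $G=F+2\Lambda D$. This function is continuous and nonnegative, and it vanishes exactly on $X^*$. By Young's inequality,

$$-2N\alpha_{t+N}F-c\beta_{t+N}D^2\le-2N\alpha_{t+N}G+C\alpha_{t+N}^2/\beta_{t+N}.$$

Apply Lemmas 3 and 1 along multiples $t$ of $N$. Almost surely, $\liminf G(x_t)=0$, and $\|x_t-x^*\|$ converges for every $x^*$ in a countable dense subset of $X^*$, hence for every $x^*\in X^*$. So $\{x_t\}$ has a limit point in $X^*$ and converges to it. By Lemma 4, the whole sequence has the same limit. □

## 7. Necessity of the stepsize conditions.

Let $\mathcal C$ be the class of instances of (1)–(2) that satisfy Assumption 1 and linear regularity, use the sampling schemes of sections 4 and 5, and have an arbitrary initial point. Let $\mathcal D\subset\mathcal C$ consist of the instances with definable $f$ and $X_i$ and bounded $X^*$.

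**THEOREM 4** (exact stepsize conditions). *Let $\alpha_k>0$ and $\beta_k\in(0,2)$ be deterministic, with $\beta_k$ and $\alpha_k/\beta_k$ nonincreasing.*

(a) *The iterates converge almost surely to an optimal solution on every instance in $\mathcal C$ if and only if (3) and (5) hold.*

(b) *They do so on every instance in $\mathcal D$ if and only if (3) holds and $\alpha_k/\beta_k\to0$.*

*Proof.* The sequence $\alpha_k$ is nonincreasing, so sufficiency follows from Theorem 3. All of our counterexamples have $m=1$ and $\bar x_k=x_k$. Write $\varepsilon_k=\alpha_k/\beta_k$.

*Step 1 (three examples in $\mathcal D$).* If $\sum\alpha_k<\infty$, take $f(x)=|x|$, $X=\Re$, and $x_0=1+\sum\alpha_k$. Then $x_k\ge1$ for all $k$.

If $\sum\alpha_k^2=\infty$, take $X=[-1,1]$, $f=0$, and $f_v(x)=vx$, with independent symmetric $v_k=\pm1/(4\alpha_0)$. The partial sums of $\alpha_kv_k$ are almost surely unbounded above and below. If $x_k$ had a nonnegative limit, then eventually $z_k>-1$, and so $x_{k+1}\le x_k-\alpha_kv_k$. This contradicts convergence. A nonpositive limit is excluded in the same way.

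If (3) holds but $\varepsilon_k\ge\varepsilon>0$, then $\beta_k\to0$. Take $f(x)=-x$ and $X=\{0\}$. For large $k$,

$$x_{k+1}-x_k=(1-\beta_k)\alpha_k-\beta_kx_k\ge\alpha_k\big(\tfrac12-|x_k|/\varepsilon\big).$$

Since $\sum\alpha_k=\infty$, the iterates cannot tend to 0. This proves (b).

For (a), it remains to treat the case where (3) holds, $\varepsilon_k\to0$, and (5) fails. Then

$$\limsup_k\varepsilon_kA_k=\infty, \tag{18}$$

because $A_k^2\le2\sum_{j\le k}\alpha_jA_j=2\sum_{j\le k}\beta_j\varepsilon_jA_j$. Also $\beta_k\to0$, because $\varepsilon_kA_k\le\beta_k^{-1}\sum_j\alpha_j^2$.

*Step 2 (a family of planar problems).* Write $x=(s,h)$, and take $X=[-1,1]\times\{0\}$ and $x_0=0$. Let $\phi(s)=s^2/2$ for $|s|\le2$, and $\phi(s)=2|s|-2$ otherwise. Given positive numbers $\eta_1\ge\eta_2\ge\cdots$ with $\alpha_0\eta_1\le1$, define

$$\varphi_i(s,h)=2^{-i}\Big[h+\eta_i\big(\phi(s-(-1)^i)-3\big)\Big],\qquad f(s,h)=-h+\max\Big\{0,\sup_{i\ge1}\varphi_i(s,h)\Big\}.$$

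We use exact subgradients. The function $f$ is convex and Lipschitz. For $|s|\le1$,

$$2^{-i}(h-3\eta_i)\le\varphi_i(s,h)\le2^{-i}(h-\eta_i). \tag{19}$$

In particular $f=0$ on $X$, so $X^*=X$.

As $i\to\infty$, the functions $\varphi_i$ and their gradients tend to zero locally uniformly. So every subgradient of the maximum is a convex combination of 0 and the gradients $\nabla\varphi_i$. It follows by induction that $|s_k|\le1$ and

$$h_{k+1}=(1-\beta_k)(h_k+\gamma_k\alpha_k)\quad\text{for some }\gamma_k\in[1/2,1].$$

Choose $k_0$ with $\beta_{k_0}\le1/2$. Since $|h_{k_0}|\le A_{k_0}$, we have $h_k^-\le h_k\le h_k^+$ for $k\ge k_0$, where

$$h^\pm_{k_0}=\pm A_{k_0},\qquad h_{k+1}^-=(1-\beta_k)h_k^-+\alpha_k/4,\qquad h_{k+1}^+=(1-\beta_k)h_k^++\alpha_k .$$

These bounds do not depend on the numbers $\eta_i$.

We have $h_k^+\to0$, since $\alpha_k=\beta_k\varepsilon_k$, $\varepsilon_k\to0$, and $\sum\beta_k=\infty$. The difference $\nu_k=h_k^--\varepsilon_k/8$ satisfies $\nu_{k+1}\ge(1-\beta_k)\nu_k+\alpha_k/8$. While negative, it gains at least $\alpha_k/8$ per step, and once nonnegative it stays so. Hence $h_k^-\ge\varepsilon_k/8$ for all large $k$.

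*Step 3 (forcing oscillation).* Put $\eta_0=1/\alpha_0$. Given $\eta_{i-1}$ and $k_{i-1}$, choose $j_i>k_{i-1}$ such that

$$\varepsilon_k/8\le h_k^-\le h_k^+\le\eta_{i-1}\qquad\text{for all }k\ge j_i.$$

By (18) and $\varepsilon_k\to0$, there is $k_i\ge j_i$ such that $\eta_i:=\varepsilon_{k_i}/64$ satisfies

$$2^{-i}\eta_i\sum_{k=j_i}^{k_i}\alpha_k\ge2 .$$

Then $\eta_i\le\eta_{i-1}$, and this recursion defines $f$.

For $j_i\le k\le k_i$ we have $8\eta_i\le h_k\le\eta_{i-1}$. At $x_k$, (19) gives

$$\varphi_l\le0\quad(l<i),\qquad\varphi_l\le\tfrac12\,2^{-i}h_k\quad(l>i),\qquad\varphi_i\ge\tfrac58\,2^{-i}h_k>0 .$$

The functions $\varphi_l$ have a common Lipschitz constant, so $f=-h+\varphi_i$ near $x_k$. Therefore

$$s_{k+1}-(-1)^i=(1-2^{-i}\eta_i\alpha_k)\big(s_k-(-1)^i\big),\qquad j_i\le k\le k_i .$$

It follows that $|s_{k_i+1}-(-1)^i|\le2e^{-2}<1/2$ for every $i$. The iterates do not converge. □

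## 8. Conclusions.

For monotone stepsize ratios and the sampling schemes of sections 4 and 5, the separation of time scales that the method needs is now known exactly. General convex problems require $A_k^2=\mathcal O(B_k)$. Definable problems with a bounded solution set require only $\alpha_k/\beta_k\to0$. The difference between the two classes already appears in the plane, with one constraint set and no noise.

We have not determined the exact conditions when the ratio $\alpha_k/\beta_k$ oscillates or the sampling probabilities drift. We also do not know whether the condition $\sum\alpha_k\beta_k<\infty$ can be removed for definable problems without a constraint qualification.

## REFERENCES

[AC10] H. Attouch and M.-O. Czarnecki, *Asymptotic behavior of coupled dynamical systems with multiscale aspects*, J. Differential Equations, 248 (2010), pp. 1315–1344.

[ACP11] H. Attouch, M.-O. Czarnecki, and J. Peypouquet, *Prox-penalization and splitting methods for constrained variational problems*, SIAM J. Optim., 21 (2011), pp. 149–173.

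[BC01] J.-B. Baillon and R. Cominetti, *A convergence result for nonautonomous subgradient evolution equations and its application to the steepest descent exponential penalty trajectory in linear programming*, J. Funct. Anal., 187 (2001), pp. 263–273.

[Bia16] P. Bianchi, *Ergodic convergence of a stochastic proximal point algorithm*, SIAM J. Optim., 26 (2016); arXiv:1504.05400.

[BMP90] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*, Springer, Berlin, 1990.

[Cab05] A. Cabot, *Proximal point algorithm controlled by a slowly vanishing term: Applications to hierarchical minimization*, SIAM J. Optim., 15 (2005), pp. 555–572.

[CN26] A. Chakraborty and A. Nedić, *Randomized feasibility methods for constrained optimization with adaptive step sizes*, in Proceedings of ICML, 2026; arXiv:2601.20076.

[FANC19] O. Fercoq, A. Alacaoglu, I. Necoara, and V. Cevher, *Almost surely constrained convex optimization*, in Proceedings of ICML, 2019; arXiv:1902.00126.

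[IJT19] A. Iusem, A. Jofré, and P. Thompson, *Incremental constraint projection methods for monotone stochastic variational inequalities*, Math. Oper. Res., 44 (2019); arXiv:1703.00272.

[JR25] U. Jang and E. K. Ryu, *Point convergence of Nesterov's accelerated gradient method: An AI-assisted proof*, preprint, 2025.

[Ned11] A. Nedić, *Random algorithms for convex minimization problems*, Math. Program., 129 (2011), pp. 225–253.

[PN18] A. Patrascu and I. Necoara, *Nonasymptotic convergence of stochastic proximal point methods for constrained convex optimization*, J. Mach. Learn. Res., 18 (2018); arXiv:1706.06297.

[RS71] H. Robbins and D. Siegmund, *A convergence theorem for nonnegative almost supermartingales and some applications*, in Optimizing Methods in Statistics, Academic Press, New York, 1971, pp. 233–257.

[Sol07] M. Solodov, *An explicit descent method for bilevel convex optimization*, J. Convex Anal., 14 (2007), pp. 227–237.

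[TFC18] Q. Tran-Dinh, O. Fercoq, and V. Cevher, *A smooth primal-dual optimization framework for nonsmooth composite convex minimization*, SIAM J. Optim., 28 (2018), pp. 96–134.

[vdD98] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.

[WB15] M. Wang and D. P. Bertsekas, *Incremental constraint projection methods for variational inequalities*, Math. Program., 150 (2015), pp. 321–363.

[WB16] M. Wang and D. P. Bertsekas, *Stochastic first-order methods with random constraint projection*, SIAM J. Optim., 26 (2016), pp. 681–717.
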